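# Smaller Steps, Higher Barriers: Global Modes of Federated Learning under Different Data Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated averaging (FedAvg) has been observed to reach different global modes from one initialization when the same data are split with different degrees of heterogeneity. A loss barrier separates these modes on the straight line, and a bent path avoids it. We ask whether the barrier disappears when a small step size $\eta$ brings FedAvg close to centralized training. For two-layer ReLU networks attracted to a nondegenerate minimum, we compute the barrier and find the opposite. Runs at all heterogeneity levels follow one curve of minimizers, at speeds proportional to their levels. For levels $h>h'$, the linear barrier reaches order $\eta^{-(1-h'/h)}$ while both losses stay near the minimum. The number of bends needed to avoid it grows linearly with the round. Under local gradient flow we also find the barrier after infinitely many rounds. As heterogeneity vanishes, it tends to a positive constant set by the ratio $h'/h$.

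## I. Introduction

In federated learning (FL) [1], clients train copies of a model on their own data and a server averages the copies. When the clients' distributions differ, the outcome depends on how the data were divided, even if the pooled data are fixed.

Zhou, Zhang and Tsang [2] examined this dependence through mode connectivity. From a common initialization, they trained global models under Dirichlet label skew with several parameters $\alpha$. They observed a linear barrier that tends to rise during training, and they removed it with one bend. Their theory supplies a seven-segment path whose error bound improves with smaller steps, weaker heterogeneity and greater width. It does not address the linear barrier.

In this work, we ask whether those three remedies control the linear barrier throughout training. There is reason to expect so. As the step size tends to zero, each round becomes a centralized gradient step to first order, whatever the partition. For smooth strongly convex clients, the bias of FedAvg vanishes in this limit [3].

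We show that none of the three remedies suffices when both layers are trained. Our contributions are as follows:

- **Heterogeneity acts as a clock.** Runs at different levels traverse the same curve of minimizers. For Dirichlet skew on $J$ classes, the speed is $h(\alpha)=1/(J\alpha+1)$.
- **Smaller steps give higher barriers.** We derive an asymptotically exact formula for the linear barrier, for any fixed number $p\ge2$ of local steps. It reaches order $\eta^{-(1-h'/h)}$ and can persist at infinite width. We also determine, up to constants, how many segments a low-loss path needs.
- **Weak heterogeneity leaves a barrier.** Under local gradient flow, the final barrier tends to $\|f^*\|^2\sinh^4\big(\frac18\log\frac h{h'}\big)$ as both levels vanish at a fixed ratio. Here $f^*$ is the centrally trained predictor.

## II. Related Works

**Data heterogeneity in FL.** Mangold et al. [3] expand the bias of FedAvg for strongly convex objectives. Jian and Liu [4] show that width suppresses the effect of heterogeneity in the kernel regime. Backward error analysis shows that, over one round, FedAvg follows a modified loss that rewards the variance of the client gradients [5] (see also [6]). That modified loss formally predicts our equation (4). We prove that (4) holds over many rounds and derive its consequences for connectivity.

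**Mode connectivity.** Low-loss polygonal chains were found in [7] and explained through dropout stability in [8], [9]. Linear connectivity between runs with a common start was studied empirically in [10]. Ferbach et al. [11] prove it up to permutation for wide networks trained by the same dynamics. To our knowledge, no earlier work computes the barrier between two partitions of the same data.

**Symmetry and slow dynamics.** Gradient flow conserves the imbalance between the incoming and outgoing weights of a neuron [12]. Minibatch noise drives this quantity to an equilibrium [13]. The conservation law is applied to a two-client example of FedAvg in [14]. The idea of following slow motion along a manifold of minimizers comes from [15], [16], the latter for Local SGD with identically distributed clients. Those limit theorems cover $O(\eta^{-2})$ steps. Our power law requires order $\eta^{-2}\log(1/\eta)$ steps, during which the curvature grows to order $1/\eta$, so we give a direct argument.

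## III. Preliminaries

**Network.** We consider
$$f_\theta(x)=\frac1N\sum_{i=1}^N\varsigma_i\,a_i\,\sigma(\langle w_i,x\rangle),\qquad \theta=(a_i,w_i)_{i\le N},$$
where $\sigma$ is the ReLU and the signs $\varsigma_i=\pm1$ are fixed. The training analysis of [2] is the case $\varsigma_i=a_i=1$ with frozen $a_i$. Define the *effective weight* $v_i=a_iw_i$ and the *imbalance* $m_i=a_i^2-|w_i|^2$. When every $a_i>0$, the output is a function $f_v$ of $v$ alone, and
$$a_i^2=\tfrac12\Big(m_i+\sqrt{m_i^2+4|v_i|^2}\Big).\tag{1}$$

**Data heterogeneity.** Class $j\le J$ has a label $y_j\in\mathbb R$, an input law $Q_j$, and a loss $\ell_j(v)=\mathbb E_{Q_j}(y_j-f_v(x))^2$. A client with class proportions $\pi$ has loss $\ell_\pi=\sum_j\pi_j\ell_j$. The pooled proportions $\bar\pi$ are fixed and positive. We write $\ell(v)$ or $\mathcal L(\theta)$ for the pooled loss, and $\|\cdot\|$ for the $L^2$ norm under the pooled inputs.

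A *partition* is a probability measure $\nu$ on the simplex with mean $\bar\pi$. Finitely many clients correspond to finitely many atoms.

**Definition 1** (Heterogeneity level). A partition has level $h$ if $\operatorname{Cov}_\nu(\pi)=h(\operatorname{diag}\bar\pi-\bar\pi\bar\pi^\top)$.

For uniform $\bar\pi$, the client population $\mathrm{Dir}(\alpha,\dots,\alpha)$ has level $1/(J\alpha+1)$. With two classes, every partition has a level. A finite example is $\nu_h$, whose $k$-th client ($k\le J$) has weight $\bar\pi_k$ and proportions $(1-\sqrt h)\bar\pi+\sqrt h\,e_k$.

**FedAvg.** Put $g^\pi=N\nabla\ell_\pi$, which is the mean-field scaling. In each round, every client starts from the global model and takes $p\ge2$ gradient steps
$$a_i\leftarrow a_i-\eta\langle w_i,g_i^\pi(v)\rangle,\qquad w_i\leftarrow w_i-\eta a_i\,g_i^\pi(v).\tag{2}$$
The server then averages the parameters over $\nu$. The global model after $r$ rounds is $\theta^r$.

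**Mode connectivity.** The *linear barrier* is the connectivity error of [2, Definition 1] on the straight path:
$$B(\theta,\theta')=\max_{0\le s\le1}\mathcal L((1-s)\theta+s\theta')-\max\{\mathcal L(\theta),\mathcal L(\theta')\}.$$

## IV. Global Modes under Varying Data Heterogeneity

We make three assumptions throughout. Section VI verifies them in an example of arbitrary width.

**Assumption 1.** Each $Q_j$ has a Lipschitz density on the unit sphere of $\mathbb R^d$, with $d\ge2$.

**Assumption 2.** The common initialization satisfies $a_i^0>|w_i^0|$ for all $i$.

**Assumption 3.** Centralized gradient flow from $\theta^0$ keeps every $w_i$ nonzero. Its effective weights converge to a local minimizer $v^*$ with all $v_i^*\ne0$ and $H=\nabla^2\ell(v^*)\succ0$.

Write $\ell^*=\ell(v^*)$ and $f^*=\sum_i\phi_i$, where $\phi_i(x)=\varsigma_i\sigma(\langle v_i^*,x\rangle)/N$. A partition enters the analysis through
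$$Z_i=\mathbb E_\nu|g_i^\pi(v^*)|^2,\qquad Y_i=\mathbb E_\nu\langle v_i^*,g_i^\pi(v^*)\rangle^2\le Z_i|v_i^*|^2.\tag{3}$$
Let $b_i(t)>0$ solve
$$\frac{d}{dt}\log b_i=\frac{Z_ib_i^2-Y_i}{b_i^2+|v_i^*|^2},\qquad b_i(0)-\frac{|v_i^*|^2}{b_i(0)}=m_i^0.\tag{4}$$

Fix a positive $\bar Z\ge\max_iZ_i$, and set
$$t_r=\eta^2p(p-1)\,r,\qquad \varepsilon_r=\eta\,e^{\bar Zt_r}.$$
Constants, including those in $O(\cdot)$ and $\asymp$, may depend on the data, $N$, $\theta^0$, $p$, $\bar Z$ and the partitions. They never depend on $\eta$ or $r$.

**Theorem 1** (Trajectory of the global mode). *There are $\delta_0,\eta_0,C>0$ with the following property. Call round $r$ admissible if $r\ge\eta^{-3/2}$ and $\varepsilon_r\le\delta_0$. For $\eta\le\eta_0$ and every admissible $r$,*
$$|v^r-v^*|+\max_i\Big|\log\frac{(a_i^r)^2}{b_i(t_r)}\Big|\le C\varepsilon_r .$$
*In particular, $\mathcal L(\theta^r)=\ell^*+O(\varepsilon_r^2)$.*

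The predictor thus stays near $f^*$ while the parameters keep moving. The cause is geometric. Local steps are tangent to the hyperboloid $m_i=\text{const}$, and averaging distinct points of its upper sheet increases $m_i$.

Since $g^\pi$ is linear in $\pi$ and $g^{\bar\pi}(v^*)=0$, both quantities in (3) are linear in $\operatorname{Cov}_\nu(\pi)$. At level $h$ we therefore have
$$Z_i=hz_i,\qquad z_i=\sum_j\bar\pi_j|g_i^{e_j}(v^*)|^2,\qquad b_i(t)=b_i^{(1)}(ht),\tag{5}$$
where $b^{(1)}$ is the solution at level one. To leading order, *the more heterogeneous run has already passed through the model that the other run currently holds.*

## V. Mode Connectivity Analysis

Consider two runs $\theta^r,\theta'^r$ with partitions $\nu,\nu'$. Take $\bar Z=\max_i\max\{Z_i,Z_i'\}$, assumed positive, and put $B_r=B(\theta^r,\theta'^r)$.

**Theorem 2** (Linear barrier). *After decreasing $\delta_0$ if necessary, the following hold.*

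*(i) At every admissible round, $|B_r-B^\circ(t_r)|\le C\varepsilon_r(1+B^\circ(t_r))$, where*
$$B^\circ(t)=\Big\|\sum_i\sinh^2\!\Big(\frac14\log\frac{b_i(t)}{b_i'(t)}\Big)\phi_i\Big\|^2 .$$
*For levels $h>h'\ge0$ and $z=\max_iz_i$, we have $B^\circ(t)\asymp\sinh^4\big(z(h-h')t/4\big)$ for all $t\ge0$.*

*(ii) Suppose $\Delta=\max_i|Z_i-Z_i'|>0$. Fix $0<\delta\le\delta_0$, and let $r$ be the last round with $\varepsilon_r\le\delta$. For all sufficiently small $\eta$, both losses are $\ell^*+O(\delta^2)$ and*
$$B_r\asymp(\delta/\eta)^{\Delta/\bar Z}.$$
*For levels $h>h'$, the exponent is $1-h'/h$.*

*(iii) For levels $h>h'$ and signs $\varsigma_i\equiv1$, the lower bound in (ii) survives every permutation of the neurons of $\theta'^r$.*

Hence $\sup_rB_r\to\infty$ as $\eta\to0$, however close the two levels are. For Dirichlet parameters $\alpha<\alpha'$, the exponent is $J(\alpha'-\alpha)/(J\alpha'+1)$. Part (ii) also covers finitely many sampled clients, whose partition need not have a level.

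Bending the path removes the barrier, at the following cost.

**Theorem 3** (Number of segments). *Take levels $h>h'$. There are $C,\gamma_0>0$ such that, for admissible $r$ and $C\varepsilon_r^2\le\gamma\le\gamma_0$, the least number of segments in a polygonal chain from $\theta^r$ to $\theta'^r$ on which $\mathcal L\le\ell^*+\gamma$ is*
$$\asymp\;1+\frac{(h-h')\,t_r}{\gamma^{1/4}},$$
*with constants independent of $\gamma$.*

At a fixed width and a fixed small tolerance, no bounded number of segments works for all step sizes and rounds. This is compatible with the seven segments of [2], whose tolerance is a dropout error.

The constants above depend on $N$. The linear barrier nevertheless persists when the width grows at a fixed step size.

**Proposition 1** (Infinite width). *Fix $\eta\le\eta_0$, an admissible $r$, and $\gamma>0$. There is $\omega>0$ with the following property. Initialize $n$ neurons i.i.d., each by choosing one of the triples $(\varsigma_i,a_i^0,w_i^0)$ uniformly and perturbing its weights by at most $\omega$. With probability tending to one as $n\to\infty$, the two losses and the barrier at round $r$ are within $\gamma$ of their values for the original network.*

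Finally, we let the number of rounds tend to infinity. Here each client runs the gradient flow of (2) for a fixed time $\tau>0$ per round. For small $h$, client $k$ of $\nu_h$ has a unique minimizer $v^{(k)}$ near $v^*$. Let $\bar v$ be the weighted mean of these minimizers, and let $\zeta_i^2$ be the weighted variance of $v_i^{(k)}$.

**Theorem 4** (Final barrier). *Suppose that for each $i$, the $i$-th block of $H^{-1}\nabla\ell_j(v^*)$ is nonzero for some class $j$. For every $\tau>0$ there is $h_0>0$ such that, under $\nu_h$ with $0<h\le h_0$,*
$$v^r\to\bar v,\qquad a_i^r\sim(2\zeta_i^2r)^{1/4}\qquad(r\to\infty).$$
*The barrier between two such runs converges to a limit $B_\infty(h,h')$. For each $\rho\in(0,1)$,*
$$\lim_{h\to0}B_\infty(h,\rho h)=\|f^*\|^2\sinh^4\!\Big(\frac18\log\frac1\rho\Big).$$

The limit does not involve $\tau$, and it depends on the network only through $\|f^*\|$. Weakening the heterogeneity of both runs by a common factor does not remove the barrier.

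## VI. An Explicit Example

Take any $N$, signs $\varsigma_i\equiv1$, and pairwise linearly independent vectors $v_i^*$ of length $1/2$. Let $x$ be uniform on the sphere, and let $y\in\{\pm1\}$ have conditional mean $f^*(x)\in[0,1/2]$. Initialize at $a_i^0=1$, $w_i^0=v_i^*$.

**The assumptions hold.** The class densities are proportional to $1\pm f^*$, so they are Lipschitz. The pooled loss is $\|f_v-f^*\|^2$ plus a constant, and
$$u^\top Hu=2\Big\|\frac1N\sum_i\mathbf 1\{\langle v_i^*,x\rangle>0\}\langle u_i,x\rangle\Big\|^2 .$$
If this vanishes, comparing the linear pieces on the two sides of the $i$-th hyperplane gives $u_i=0$. Hence $H\succ0$.

**The limiting barrier has a lower bound free of $N$.** Let $s_d=\mathbb E\,\sigma(x_1)$. Then $\|f^*\|\ge s_d/2$. For the positive class,
$$|g_i^{e_+}(v^*)|\ge\bar\pi_+^{-1}\,\mathbb E\big[(1-f^{*2})\,\sigma(\langle2v_i^*,x\rangle)\big]\ge\frac{3s_d}{4\bar\pi_+},$$
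so $z_i\ge s_d^2/2$. The features $\phi_i$ are nonnegative, and (9) below holds with $\kappa_i=3/5$. Therefore
$$B^\circ(t)\ge\frac{s_d^2}4\sinh^4\!\Big(\frac{3s_d^2}{40}(h-h')t\Big).$$
Both runs start here at the same global minimizer, and their label proportions alone produce the barrier.

For $N=d$ and $v_i^*=e_i/2$, symmetry makes all blocks of the nonzero vector $H^{-1}\nabla\ell_+(v^*)$ equally long. Theorem 4 then applies as well.

## VII. Discussion and Future Work

Our results prove, in a solvable setting, three features reported in [2]. Global modes lie on a common low-loss manifold, their linear barrier rises during training, and bent paths avoid it. The barrier found here comes from neuron rescaling, so rebalancing both models before interpolation removes it to leading order.

We do not claim that this mechanism accounts for the measurements in [2]. Those involve deep networks, momentum and minibatches. They also show a higher barrier for $\alpha=0.1,0.2$ than for $\alpha=0.1,0.5$, whereas our formula gives the opposite order.

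Three questions remain open:

1. What does discrete FedAvg do after the admissible rounds? Theorem 2 bounds $\sup_rB_r$ only from below, and Theorem 4 concerns gradient flow.
2. How do minibatch noise and weight decay change the exponent?
3. What replaces (4) for deep networks and degenerate minima?

## Appendix: Proofs

### A. Auxiliary lemmas

**Lemma 1** (Regularity). *Each $\ell_j$ has a locally Lipschitz Hessian on $\{v:\text{all }v_i\neq0\}$.*

*Proof.* Let $q_j$ be the density of $Q_j$. Then $g_i^{e_j}=2\varsigma_i\int_{\langle v_i,x\rangle>0}(f_v-y_j)\,x\,q_j$. Its derivative in $v_l$ is
$$\frac{2\varsigma_i\varsigma_l}N\int_{\langle v_i,x\rangle>0,\ \langle v_l,x\rangle>0}xx^\top q_j\;+\;\mathbf 1_{i=l}\,\frac{2\varsigma_i}{|v_i|}\int_{\langle v_i,x\rangle=0}(f_v-y_j)\,xx^\top q_j .$$
The first term is locally Lipschitz because tilting a hemisphere changes it by a set of measure proportional to the angle. For the second, rotate the equator to a fixed one. The resulting integrand is locally Lipschitz in $v$, uniformly in $x$. ∎

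**Lemma 2** (Segments). *The $\phi_i$ are linearly independent, and for $c_i>-1$,*
$$\ell\big(((1+c_i)v_i^*)_i\big)=\ell^*+\Big\|\sum_ic_i\phi_i\Big\|^2.\tag{6}$$
*Suppose $\theta,\theta'$ have positive $a_i,a_i'$ and effective weights within $\epsilon$ of $v^*$. Put $\lambda_i=\log(a_i/a_i')$. Then $(1-s)\theta+s\theta'$ has effective weights*
$$v_i(s)=\big(1+4s(1-s)\sinh^2(\lambda_i/2)\big)\,\tilde v_i(s),\qquad|\tilde v_i(s)-v_i^*|\le\epsilon.\tag{7}$$

*Proof.* The left side of (6) is quadratic in $c$, with the stated quadratic part. Its linear part vanishes because $\nabla\ell(v^*)=0$. The quadratic part is positive definite because $H\succ0$. For (7), expand
$$v_i(s)=(1-s)^2v_i+s^2v_i'+s(1-s)\big(e^{\lambda_i}v_i'+e^{-\lambda_i}v_i\big).$$
The coefficients are nonnegative and sum to the prefactor in (7). ∎

For small $R,\delta_1>0$, let $\mathcal D$ be the set of $(v,m)$ with
$$|v-v^*|\le R,\qquad m_i\ge m_i^0/3,\qquad\epsilon(m):=\eta\max_im_i\le\delta_1.$$
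By (1), on $\mathcal D$ we have $a_i^2\asymp m_i$, and $\log a_i$ has bounded derivatives in $(v_i,\log m_i)$. Let $M$ be block diagonal with blocks $M_i=a_i^2I+v_iv_i^\top/a_i^2$.

The function $u_i=\log(b_i-|v_i^*|^2/b_i)$ satisfies $u_i(0)=\log m_i^0$. By (4),
$$\dot u_i=\Phi_i(u_i),\qquad\Phi_i(u)=\frac{Z_ib-Y_i/b}{e^u}=Z_i+\frac{Z_i|v_i^*|^2-Y_i}{b\,e^u},$$
where $b>0$ solves $b-|v_i^*|^2/b=e^u$. For $u\ge\log(m_i^0/3)$, the function $\Phi_i$ is nonnegative, bounded, Lipschitz and nonincreasing.

**Lemma 3** (One round). *On $\mathcal D$, a round of FedAvg has the form*
$$\begin{aligned}v^+&=v-\eta p\,M\,\Psi(v,m),\\ \log m_i^+&=\log m_i+\eta^2p(p-1)\Phi_i(\log m_i)+O\big(\eta^2(\epsilon(m)+|v-v^*|)\big).\end{aligned}\tag{8}$$
*The function $\Psi-g^{\bar\pi}$ and its derivatives in $v$ and $\log m$ are $O(\epsilon(m))$.*

*Proof.* **Effective weights.** Write the local iterates as $(a_i\hat a_i,\ \hat w_i/a_i)$, where $a_i$ is the value at the start of the round. Put $\xi_i=\eta a_i^2$ and $\chi_i=a_i^{-4}$. Starting from $(\hat a_i,\hat w_i)=(1,v_i)$, update (2) becomes
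$$\hat a_i\leftarrow\hat a_i-\xi_i\chi_i\langle\hat w_i,g_i\rangle,\qquad\hat w_i\leftarrow\hat w_i-\xi_i\hat a_ig_i,\qquad g=g^\pi\big((\hat a_l\hat w_l)_l\big).$$
Regard $(v,\xi,\chi)$ as independent variables in a compact set, with $\xi$ small. The averages after $p$ steps are $1-\xi_i\chi_iX_i$ and $v_i-\xi_iW_i$. By Lemma 1, $X_i$ and $W_i$ have Lipschitz first derivatives. At $\xi=0$ they equal $p\langle v_i,g_i^{\bar\pi}\rangle$ and $pg_i^{\bar\pi}$.

Multiplying the two averages gives the first line of (8), with
$$\Psi_i=p^{-1}(I+\chi_iv_iv_i^\top)^{-1}\big(W_i+\chi_iX_iv_i-\xi_i\chi_iX_iW_i\big).$$
Thus $\Psi-g^{\bar\pi}$ has Lipschitz first derivatives and vanishes identically at $\xi=0$. It and its derivatives in $(v,\chi)$ are therefore $O(|\xi|)$, while its derivative in $\xi$ is bounded. As functions of $(v,\log m)$, the variables $\xi$ and $\chi$ have derivatives $O(|\xi|)$ and $O(1)$ respectively. The chain rule gives the claim.

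**Imbalance.** Fix a neuron with starting value $\vartheta=(a_i,w_i)$, and define $[(a,w),(a',w')]=aa'-\langle w,w'\rangle$. Let $d_0,\dots,d_{p-1}$ be its local increments, and put $\bar d=\mathbb E_\nu\sum_ld_l$. By (2), $[\vartheta+\sum_{k<l}d_k,\,d_l]=0$ for each $l$. Hence
$$m_i^+-m_i=[\bar d,\bar d]-2\,\mathbb E_\nu\sum_{k<l}[d_k,d_l].$$
Put $\epsilon'=\epsilon(m)+|v-v^*|$. The normalized recursion gives
$$d_l=-\eta\big(\langle v_i^*,g_i^\pi(v^*)\rangle/a_i,\ a_ig_i^\pi(v^*)\big)+O(\eta a_i\epsilon').$$
The leading term has mean zero under $\nu$. It follows that
$$m_i^+-m_i=\eta^2p(p-1)\big(Z_ia_i^2-Y_i/a_i^2\big)+O(\eta^2a_i^2\epsilon').$$
Replace $v_i$ by $v_i^*$ in (1), divide by $m_i$, and take logarithms. The additional errors are $O(\eta^2\epsilon'+\eta^4)=O(\eta^2\epsilon')$. ∎

### B. Proof of Theorem 1

**Growth of $b_i$.** Let $\kappa_i=(b_i(0)^2-|v_i^*|^2)/(b_i(0)^2+|v_i^*|^2)$, which is positive by Assumption 2. From (3) and (4), $b_i$ is nondecreasing and
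$$\kappa_iZ_i\le\frac d{dt}\log b_i\le Z_i,\qquad\log b_i(t)=Z_it+O(1).\tag{9}$$
The last statement holds because $Z_i-\frac d{dt}\log b_i\le2Z_i|v_i^*|^2/b_i^2\le2Z_ie^{-2\kappa_iZ_it}$ is integrable.

**Initial phase.** Fix a large $T$ and set $r_0=\lceil T/(\eta p)\rceil$. Near the centralized trajectory, a round is an Euler step of length $\eta p$ with error $O(\eta^2)$. So $\theta^{r_0}$ is within $O(\eta)$ of the flow at time $T$. The flow conserves each $m_i$. Thus $\log m_i^{r_0}=u_i(t_{r_0})+O(\eta)$, and we can make $|v^{r_0}-v^*|$ as small as we wish.

**Induction hypothesis.** We show that, for $r\ge r_0$ and as long as $\varepsilon_r\le\delta_0$,
$$|v^r-v^*|\le R/2,\qquad|\log m_i^r-u_i(t_r)|\le1/2.\tag{10}$$
By (9), this implies $\epsilon(m^r)\le C\varepsilon_r$. A round moves $v$ by $O(\varepsilon_r)$ and $\log m$ by $O(\eta^2)$. For small $\delta_0$, the next state therefore lies in $\mathcal D$.

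**Tracking the effective weights.** For small $R$ and $\delta_1$, Lemma 3 and $H\succ0$ make $\Psi(\cdot,m)$ uniformly Lipschitz and strongly monotone on the ball. Also $|\Psi(v^*,m)|\le C\epsilon(m)$. So $\Psi(\cdot,m)$ has a unique zero $v^\circ(m)$ in the ball, and
$$|v^\circ(m^r)-v^*|\le C\varepsilon_r,\qquad|v^\circ(m^{r+1})-v^\circ(m^r)|\le C\eta^2\varepsilon_r .$$

Let $M^r$ be the value of $M$ at round $r$. Put $e_r=v^r-v^\circ(m^r)$ and $|e|_r^2=e^\top(M^r)^{-1}e$. Since $cI\preceq M^r\preceq C(\varepsilon_r/\eta)I$,
$$\begin{aligned}|e_r-\eta pM^r\Psi|_r^2&=|e_r|_r^2-2\eta p\langle e_r,\Psi\rangle+\eta^2p^2\Psi^\top M^r\Psi\\&\le|e_r|_r^2-(c-C\varepsilon_r)\eta|e_r|^2\le(1-c'\eta)|e_r|_r^2 .\end{aligned}$$

The norm changes little between rounds. Block $M_i\succeq a_i^2I$ is uniformly Lipschitz in $(v_i,m_i)$. These variables move by $O(\eta a_i^2|e_r|)$ and $O(\eta^2a_i^2)$. Hence $|\cdot|_{r+1}\le(1+C\eta R+C\eta^2)|\cdot|_r$. For small $R$ we obtain
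$$|e_{r+1}|_{r+1}\le(1-c\eta)|e_r|_r+C\eta^2\varepsilon_r .$$
Since $\varepsilon_r$ increases, this gives $|e_r|_r\le Ce^{-c\eta(r-r_0)}|e_{r_0}|+C\eta\varepsilon_r$.

Returning to the Euclidean norm costs a factor $Ce^{\bar Zt_r/2}$. This factor is at most $C\eta^{-1/2}$, and its logarithm grows by only $O(\eta^2)$ per round. After decreasing $c$,
$$|v^r-v^*|\le Ce^{-c\eta(r-r_0)}|v^{r_0}-v^*|+C\varepsilon_r,\tag{11}$$
with constants independent of $T$ once $\eta$ is small.

**Tracking the imbalance.** The map $u\mapsto u+\eta^2p(p-1)\Phi_i(u)$ is $1$-Lipschitz for small $\eta$, because $\Phi_i$ is Lipschitz and nonincreasing. The values $u_i(t_r)$ follow this map up to $O(\eta^4)$ per round. The errors in (8) therefore add without amplification. By (11),
$$|\log m_i^r-u_i(t_r)|\le C\eta+C\eta^2\sum_{l=r_0}^{r-1}\big(\varepsilon_l+e^{-c\eta(l-r_0)}\big)\le C\varepsilon_r,\tag{12}$$
since both sums are geometric.

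Estimates (11) and (12) at a given round use (10) only at earlier rounds. Choosing $T$ large, then $\delta_0$ small, and then $\eta_0$ small closes the induction. For $r\ge\eta^{-3/2}$, the first term of (11) is $O(\eta)$. Formula (1) completes the proof. ∎

### C. Proof of Theorem 2

**(i)** Put $S_i=\sinh^2(\frac14\log(b_i/b_i'))$ at time $t_r$, and let $S=\max_iS_i$. By Theorem 1, $\lambda_i=\frac12\log(b_i/b_i')+O(\varepsilon_r)$. By (7) and the Lipschitz property of $\sigma$, the output on the segment is
$$f^*+4s(1-s)\sum_iS_i\phi_i+O\big(\varepsilon_r(1+S)\big),$$
uniformly in $x$ and $s$. By (6), its loss is
$$\ell^*+16s^2(1-s)^2B^\circ(t_r)+O\big(\varepsilon_r(1+S)^2\big).$$
Linear independence gives $B^\circ\asymp S^2$. Maximizing over $s$ proves the first claim.

For levels $h>h'$, put $D_i=z_i(h-h')t$. Equations (5) and (9) give
$$\max\{\kappa_iD_i,\ D_i-C\}\le\log(b_i/b_i')\le D_i .$$
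Thus $S_i\asymp\sinh^2(D_i/4)$, which proves the second claim.

**(ii)** At this round, $e^{\bar Zt_r}\sim\delta/\eta$. By (9), $\max_i|\log(b_i/b_i')|=\Delta t_r+O(1)$, so $B^\circ\asymp e^{\Delta t_r}$. Apply (i) with $C\delta_0\le1/2$. For levels, $\Delta=z(h-h')$ and $\bar Z=zh$.

**(iii)** Choose $i$ with $z_i=z$, and suppose it is paired with neuron $l$ of $\theta'^r$. By (9), $\Lambda:=a_i/a_l'\ge ce^{z(h-h')t_r/2}$. At the midpoint, this neuron has effective weight $\Lambda v_l'/4+O(1)$. All neurons have nonnegative outputs, $v_l'$ is close to $v_l^*$, and $\phi_l\ne0$. So the midpoint output has norm at least $c\Lambda-C$, and its loss is at least $c'\Lambda^2$ for small $\eta$. ∎

### D. Proof of Theorem 3

Let $\lambda=\max_i|\log(a_i^r/a_i'^r)|$. By Theorem 1, (5) and (9), $\lambda$ is within $O(\varepsilon_r)$ of a quantity comparable to $(h-h')t_r$. Since $\varepsilon_r=O(\gamma^{1/4})$, it suffices to show that the least number of segments is comparable to $1+\lambda\gamma^{-1/4}$.

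**Upper bound.** Choose $n+1$ vertices equally spaced in the coordinates $(v,\log a)$, with $n\ge\lambda$. By (7), $|v-v^*|\le C(\varepsilon_r+\lambda^2/n^2)$ along the chain. The excess loss is then at most $C(\varepsilon_r^2+\lambda^4/n^4)$. This is at most $\gamma$ for some $n=O(1+\lambda\gamma^{-1/4})$.

**Lower bound.** Take a ball around $v^*$ of radius less than $\min_i|v_i^*|$ on which $\ell$ is strongly convex. Let $\gamma_0$ be smaller than the least excess loss on its boundary. Inside the ball no $a_i$ can vanish. A path with excess at most $\gamma\le\gamma_0$ therefore keeps all $a_i>0$, stays in the ball, and satisfies $|v-v^*|\le C\sqrt\gamma$.

Apply (7) at the midpoint of any one segment, with $\lambda_i$ now referring to that segment:
$$\big(1+\sinh^2(\lambda_i/2)\big)\big(|v_i^*|-C\sqrt\gamma\big)\le|v_i^*|+C\sqrt\gamma .$$
For small $\gamma_0$, each segment thus changes $\log a_i$ by $O(\gamma^{1/4})$. At least $c\lambda\gamma^{-1/4}$ segments are needed. ∎

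### E. Proof of Proposition 1

At every width, a neuron $(\varsigma,a,w)$ with $a>0$ is updated by (2) with
$$g=2\varsigma\,\mathbb E_\pi\big[(f(x)-y)\mathbf 1\{\langle w,x\rangle>0\}\,x\big].$$
For $w\ne0$, this update is jointly continuous in $(a,w,\pi)$ and in the current output $f$, taken in the uniform norm. The iterates of the original network up to round $r$, over all $\pi$, lie in a compact set with $a>0$ and $w\ne0$.

Call the triple from which a neuron was sampled its parent. Suppose all neurons are close to their parents, and each parent's share of the neurons is close to $1/N$. Then the outputs of the two networks are uniformly close. Induction over the finitely many local steps and averages preserves closeness to any prescribed accuracy, if $\omega$ and the errors in the shares are small enough. The same then holds along the segment between the two runs. The shares converge to $1/N$ by the law of large numbers. ∎

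### F. Proof of Theorem 4

Means and variances below are over clients. The local flow conserves $m_i$ and satisfies $\dot v=-Mg^\pi(v)$, with $M_i\succeq m_iI$. Averaging gives
$$m_i^+-m_i=\operatorname{Var}(w_i)-\operatorname{Var}(a_i).\tag{13}$$
Every client has $a_i=(m_i+|w_i|^2)^{1/2}$, a $1$-Lipschitz function of $w_i$. So (13) is nonnegative. While $v$ is bounded, so is $|w_i|^2\le|v_i|$, and the Lipschitz constant stays uniformly below one. In that case (13) is at least $c\operatorname{Var}(w_i)$.

**Step 1: confinement.** Let $|u|_H^2=u^\top Hu$, and let $F_k$ be the loss of client $k$ minus its value at $v^{(k)}$. Given $\beta\in(0,1/2]$, take $R$ and then $h$ small. On the ball $\mathcal B=\{|v-v^*|_H\le4R\}$ we then have $(1-\beta)H\preceq\nabla^2F_k\preceq(1+\beta)H$, and $|v^{(k)}-v^*|_H\le C\sqrt h\le R/4$.

Strong convexity gives $\dot F_k\le-2c(\min_im_i)F_k$, with $c$ independent of $\beta$. Consequently
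$$|v(s)-v^{(k)}|_H\le\sqrt{\tfrac{1+\beta}{1-\beta}}\;e^{-cs\min_im_i}\,|v(0)-v^{(k)}|_H.\tag{14}$$
A client that starts within $R$ of $v^*$ stays within $3R$. Choose $\beta$ so that the factor in (14), at $s=\tau$ and $m=m^0$, is some $q<1$.

At fixed $m_i\ge m_i^0$, both $a_i$ and $w_i$ are uniformly Lipschitz in $v_i$. So the product of their means differs from the mean of $v_i$ by $O(R^2)$. Thus
$$|v^+-v^*|_H\le qR+C\sqrt h+CR^2\le R$$
for small $R$ and then small $h$. At $h=0$ the run is the centralized flow. By continuous dependence, the run enters this invariant ball for all small $h$.

The implicit function theorem gives $v^{(k)}=v^*-\sqrt h\,H^{-1}\nabla\ell_k(v^*)+O(h)$. By hypothesis, $\zeta_i^2/h$ has a positive limit for every $i$. We may therefore assume $\zeta_i>0$.

**Step 2: every imbalance diverges.** Suppose the set $I$ of indices with bounded $m_i^r$ is nonempty. For $i\in I$, (13) forces $\operatorname{Var}(w_i)\to0$. Each client's final value of $v_I$ in round $r$ is then $v_I^{r+1}+o(1)$.

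Define $\psi_k(v_I)=\min\{F_k(u):u\in\mathcal B,\ u_I=v_I\}$. This function is convex, hence Lipschitz on the projection of the ball of radius $3R$. Strong convexity gives
$$c|v_I-v_I^{(k)}|^2\le\psi_k(v_I)\le F_k(v)\le\psi_k(v_I)+C|\nabla_{I^c}F_k(v)|^2 .$$

Let $\mu_r=\min_{i\notin I}m_i^r$, which tends to infinity. The decrease of $F_k$ in a round is bounded, so $\mu_r\int_0^\tau|\nabla_{I^c}F_k|^2\,ds\le C$. Hence $|\nabla_{I^c}F_k|^2\le C\mu_r^{-1/2}$ at some time $s_r\le\mu_r^{-1/2}$. By then $v_I$ has moved by $O(s_r)$, so $F_k\le\psi_k(v_I^r)+o(1)$. If $I^c$ is empty, this holds with $s_r=0$.

For large $r$, the remaining time is at least $\tau/2$, and it multiplies $F_k$ by at most some fixed $q'<1$. Therefore
$$\psi_k(v_I^{r+1})\le q'\psi_k(v_I^r)+o(1).$$
It follows that $v_I^r\to v_I^{(k)}$ for every $k$. This contradicts $\zeta_i>0$.

**Step 3: rates and barrier.** By (14) and Step 2, the final effective weights of client $k$ tend to $v^{(k)}$. By (1), its parameters satisfy $a_i=\sqrt{m_i}\,(1+O(m_i^{-2}))$ and $\sqrt{m_i}\,w_i\to v_i^{(k)}$. Thus $v^r\to\bar v$, and (13) gives $m_i(m_i^+-m_i)\to\zeta_i^2$. Hence $(m_i^r)^2\sim2\zeta_i^2r$, which is the stated law for $a_i^r$.

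For two runs, $\lambda_i\to\frac14\log(\zeta_i^2/\zeta_i'^2)$. By the expansion in the proof of Lemma 2, the effective weights on the segment converge uniformly in $s$, so the barrier converges. Now let $h\to0$ with $h'=\rho h$. Both limiting effective weights tend to $v^*$, and every limiting $\lambda_i$ tends to $\frac14\log(1/\rho)$. Equations (6) and (7), with $\sum_i\phi_i=f^*$, give the stated limit. ∎
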